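# The Optimal Order of Guaranteed Monte-Carlo Error Estimates on Sobolev Classes

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In [1] Haber described a quadrature procedure which reports its own accuracy. The cube $G=[0,1]^s$ is cut into $N=K^s$ subcubes. Two independent unbiased estimates $Y_i,Y_i'$ of the integral of $f$ over the $i$th subcube are formed, each from a random point and its reflection in the center. Then

$$J'=\sum_{i=1}^N\frac{Y_i+Y_i'}{2},\qquad D=\frac12\Big(\sum_{i=1}^N(Y_i-Y_i')^2\Big)^{1/2}\tag{1}$$

estimate $I(f)=\int_Gf$ and the standard deviation of $J'$. Taking $J'$ to be nearly normal, Haber used $2D$ as a 95% bound for the error. This bound adjusts itself to the smoothness of the integrand, but it is not guaranteed. A bound deduced from known estimates of the derivatives is guaranteed, but it is the same for every integrand satisfying those estimates.

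We determine how far these two properties can be combined, by any method, when the prior knowledge consists of finitely many $L_p$ bounds ($2\le p\le\infty$) on $f$ and its derivatives. For fixed dimension and confidence level, the answer is exact up to constant factors.

For a multi-index $\alpha$ put $\|f\|_{\alpha,p}=\max_{\beta\le\alpha}\|\partial^\beta f\|_{L_p(G)}$, with weak derivatives. Let $F$ be the class of real Borel functions satisfying a given finite list of conditions

$$\|f\|_{\alpha_\nu,p_\nu}\le B_\nu,\qquad 2\le p_\nu\le\infty,\quad B_\nu>0 .\tag{2}$$

This covers isotropic, anisotropic and mixed Sobolev classes of integer order, and their intersections.

A *method* evaluates $f$ at successive points, each depending measurably on random numbers and on the earlier values. It returns an estimate $J$ and an error bound $R\ge0$. We fix $0<\delta\le1/10$ and call the method *guaranteed* if

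$$\mathbf P(|J-I(f)|>R)\le\delta\qquad\text{for every }f\in F .$$

Two numbers govern the problem:

$$e_N=\max_h\min_\nu B_\nu h^{\alpha_\nu}N^{-1/2},\qquad b_N=\max_h\min_\nu B_\nu h^{\alpha_\nu}N^{-1+1/p_\nu}.\tag{3}$$

Here $h$ ranges over the vectors in $(0,1]^s$ with $h_1\cdots h_s=1/N$. The number $e_N$ is the order of the worst-case error on $F$. The number $b_N\le e_N$ is the order of the integral of the largest bump in $F$ that fits in a box of volume $1/N$.

We measure the actual smoothness of $f$, which the method is not told, by the mixed Sobolev norm

$$\|f\|_{(t)}=\inf\Big(\int_{\mathbb R^s}\langle\xi\rangle^{2t}|\hat g(\xi)|^2d\xi\Big)^{1/2},\qquad\langle\xi\rangle=\prod_i(1+|\xi_i|).$$

The infimum is over extensions $g$ of $f$, and $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$. Our main result is that, with $N$ evaluations, the least expected bound which a guaranteed method can report on all $f\in F$ with $\|f\|_{(t)}\le A$ has the order

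$$b_N+\min\{e_N,\ AN^{-1/2-t}\}.\tag{4}$$

The second term is needed even if $A$ and $t$ are known. The whole price of the guarantee is therefore the integral of one bump that the sample may have missed.

Suppose in particular that all $p_\nu=p$ and all $B_\nu=B$. Then

$$e_N=BN^{-1/2-r},\qquad b_N=BN^{-\gamma},\qquad\gamma=r+1-1/p,\tag{5}$$

where $r=\min_a\max_\nu\alpha_\nu\cdot a$, the minimum being over probability vectors $a$. The data can thus improve the exponent of a guaranteed bound by $1/2-1/p$ and no more. On the isotropic scale this amounts to $s/2-s/p$ additional derivatives, and for $p=2$ there is no gain.

We also show that Haber's bound, with one added term, is optimal on the isotropic scale up to the order of his formula (Section 4). In the case (5) we find the least cost of meeting a prescribed tolerance, and show that the exponent $\gamma$ cannot be exceeded even by bounds that are only asymptotically valid (Section 5).

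The worst-case orders go back to Bakhvalov [3] and, for mixed smoothness, to Krieg and Novak [4] and Ullrich [5]. Optimal confidence intervals of predetermined length are given in [6], [7], and asymptotic error statements for smooth integrands in [8], [9].

Guarantees that depend on the data are known for independent samples under a bound on the range [10], [11] or on a ratio of moments [12], [13]. They make no use of smoothness. For bounded integrands, Jain, Hickernell, Owen and Sorokin [14] replicate a rule of variance $n^{-\theta}$ and obtain intervals of length $N^{-\theta/(\theta+1)}$. In [15] the guarantee rests on an assumed steady decay of Walsh coefficients. Owen [16] surveys the subject.

Closest to our question is the work of Baran, Demaine and Katz [17]. For Lipschitz functions of one variable they compare a general routine with the best routine tuned to a single integrand. Their exponent $4/3$ is the ratio of the two exponents in (5) for that class. To our knowledge the order (4) has not been determined before.

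The plan of obtaining an adaptive confidence set by estimating a quadratic functional is familiar in nonparametric statistics, where it also leads to a limited range of adaptation [18]. Our lower bounds use the arguments of [3] and of Bahadur and Savage [19]. The main work is the upper bound. The optimal lattice rule of [4], [5] has no independent parts to compare as in (1), and approximating $f$ first loses powers of $\log N$. We shall estimate a majorant of the variance of that rule directly, in two stages.

**2. Error Analysis.** Fix an integer $T\ge1$ which is at least as large as every component of every $\alpha_\nu$, and write $\mathbf T=(T,\dots,T)$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $s,\delta,T$ and the list of pairs $(\alpha_\nu,p_\nu)$. Put

$$\Omega_N(f)=\inf_\phi\big\{\|f-\phi\|_2+N^{-T}\|\phi\|_{\mathbf T,2}\big\}.$$

Splitting the Fourier transform of an extension at $\langle\xi\rangle=N$ gives

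$$\Omega_N(f)\le CN^{-t}\|f\|_{(t)},\qquad 0\le t\le T.\tag{6}$$

Each of $b_N,e_N,\Omega_N$ changes by a bounded factor when $N$ does.

THEOREM 1. *Let $F$ be given by (2), and let $N\ge1$.*

(a) *There is a guaranteed method, using at most $N$ evaluations, such that for every $f\in F$*

$$\mathbf ER\le C\big(b_N+\min\{e_N,\ N^{-1/2}\Omega_N(f)\}\big).\tag{7}$$

(b) *Every guaranteed method using at most $N$ evaluations has $\mathbf ER\ge cb_N$ at every $f$ with $2f\in F$.*

(c) *For $0\le t\le T$ and $A>0$,*

$$\inf\ \sup\{\mathbf ER:\ f\in F,\ \|f\|_{(t)}\le A\}\ \asymp\ b_N+\min\{e_N,\ AN^{-1/2-t}\},$$

*the infimum being over guaranteed methods using at most $N$ evaluations. The method of* (a) *attains this order for all these $t$ and $A$ at once.*

The points used by our methods have absolutely continuous distributions, so values of $f$ on null sets play no part. We prove (a) here, and (b) and (c) in Section 3.

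The following lemma estimates a quadratic form. Its second stage is a form of Neyman allocation. Norms and inner products of functions $w(x,u)$ are taken with respect to Lebesgue measure in $x\in\mathbb R^s$ and a probability measure in $u$. Convolution acts on $x$.

LEMMA 1. *Let $w(x,u)$ vanish for $x$ outside a cube $G'$, and let it be known that $\|w\|_p\le B$, where $2\le p\le\infty$. Let $\kappa$ be a given real symmetric measure, of finite total variation $\|\kappa\|>0$, with $0\le\hat\kappa\le\Lambda$. Then $3N$ values of $w$ suffice to form an estimate $Q^*$ of $Q=(w,\kappa*w)$ with*

$$\mathbf E|Q^*-Q|\le(1+|G'|^{1/2})\,BN^{1/p-1/2}(\Lambda Q)^{1/2}+N^{-1/2}\|\kappa\|\,\|w\|_2^2 .\tag{8}$$

*Proof.* Put $\lambda=BN^{1/p}$. Let $\bar w=w$ where $|w|\le\lambda$, and $\bar w=0$ elsewhere. For finite $p$ we have $\|w-\bar w\|_2^2\le B^p\lambda^{2-p}=\lambda^2/N$, and for $p=\infty$ the left side vanishes. By Plancherel's theorem $\|\kappa*w\|_2^2\le\Lambda Q$. So $\bar Q=(\bar w,\kappa*w)$ satisfies

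$$|Q-\bar Q|\le\lambda(\Lambda Q/N)^{1/2}.$$

Choose $N$ independent points $z_i=(x_i,u_i)$, with $x_i$ uniform in $G'$ and $u_i$ drawn independently from its given distribution. The quantity

$$Q_1=\frac{|G'|}{N}\sum_i\bar w(z_i)\,(\kappa*w)(z_i)$$

has mean $\bar Q$ and variance at most $|G'|\lambda^2\Lambda Q/N$. These two estimates account for the first term of (8).

It remains to approximate the convolutions. Let $Z=\sum_i\bar w(z_i)^2$. For each $i$ with $\bar w(z_i)\ne0$, put $M_i=\lceil N\bar w(z_i)^2/Z\rceil$; then $\sum M_i\le2N$. Replace $(\kappa*w)(z_i)$ in $Q_1$ by the average of $M_i$ independent copies of

$$\|\kappa\|\,\frac{d\kappa}{d|\kappa|}(y)\,w(x_i-y,u_i),$$

where $y$ has distribution $|\kappa|/\|\kappa\|$. Call the result $Q^*$.

Given the $z_i$, each copy is unbiased and has second moment $v_i=\|\kappa\|(|\kappa|*w^2)(z_i)$. The conditional mean square of $Q^*-Q_1$ is therefore at most $|G'|^2N^{-3}Z\sum_iv_i$. Also

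$$\mathbf EZ\le\frac{N\|w\|_2^2}{|G'|},\qquad\mathbf E\sum_iv_i\le\frac{N\|\kappa\|^2\|w\|_2^2}{|G'|}.$$

Taking square roots and applying Schwarz's inequality, we get $\mathbf E|Q^*-Q_1|\le N^{-1/2}\|\kappa\|\|w\|_2^2$. This proves (8).

*Proof of Theorem* 1(a). For bounded $N$ we may return $J=0$ and $R=\min B_\nu\asymp b_N$. It is therefore enough to take $N=2^n$ large and to use $CN$ evaluations.

*Step* 1. *Removal of the boundary.* We make the customary change of variables. Let $\theta$ map $[0,1]$ onto itself, with $\theta'(x)$ a positive multiple of $x^{2T}(1-x)^{2T}$. Put

$$g(x)=f(\theta(x_1),\dots,\theta(x_s))\prod_i\theta'(x_i)$$

on $G$, and $g=0$ elsewhere. Then $\int g=I(f)$.

We have $|\theta^{(j+1)}|\le C(\theta')^{1/2}$ for $0\le j\le T$. Hence for $\beta\le\alpha\le\mathbf T$, the derivative $\partial^\beta g$ is a combination of the $\partial^{\beta'}f$, $\beta'\le\beta$, taken at the transformed point, with coefficients bounded by $C\prod\theta'(x_i)^{1/2}$. For smooth $f$ this holds on all of $\mathbb R^s$, since the coefficients vanish on the boundary. It extends to general $f$ by approximation in $\|\cdot\|_{\alpha,2}$. Changing variables back, we obtain

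$$\|\partial^\beta g\|_{L_p(\mathbb R^s)}\le C\|f\|_{\alpha,p},\qquad\beta\le\alpha\le\mathbf T,\quad 2\le p\le\infty.\tag{9}$$

*Step* 2. *The estimate of the integral.* We use the randomized Frolov rule of [4]. Let $\Gamma$ be a lattice of determinant 1 such that $|\xi_1\cdots\xi_s|\ge c_0>0$ for all nonzero $\xi\in\Gamma$. The integers of a totally real number field of degree $s$ furnish one. Let $\Gamma^*$ be its dual.

Choose $y$ uniformly in a fundamental cell of $\Gamma^*$. Independently, choose a diagonal matrix $U$ whose entries are independent and uniform on $[N^{1/s},2N^{1/s}]$. Set

$$J=\frac1{\det U}\sum_{x\in\Gamma^*}g\big(U^{-1}(x+y)\big).$$

At most $CN$ of the points lie in $G$. The mean of $J$ is $I(f)$, and its variance satisfies Ullrich's inequality [5]

$$\sigma^2\le\frac CN\int_{|\zeta_1\cdots\zeta_s|\ge c_0N}|\hat g(\zeta)|^2d\zeta .\tag{10}$$

We recall the argument. As a function of $y$, $J$ has Fourier coefficients $\hat g(U\xi)$, $\xi\in\Gamma$, so that $\sigma^2=\sum_{\xi\ne0}\mathbf E|\hat g(U\xi)|^2$. Write $P=|\zeta_1\cdots\zeta_s|$. The density of $U\xi$ at $\zeta$ is at most $2^s/P$. It vanishes unless $P\ge c_0N$ and $\xi$ lies in a certain axis-parallel box of volume at most $P/N$. Such a box contains at most $1+P/(c_0N)$ lattice points, and (10) follows.

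*Step* 3. *A majorant for the variance.* Let $\chi$ be smooth, even, and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Put

$$\varphi_0=\chi,\qquad\varphi_j(\xi)=\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)\quad(0<j<n),\qquad\varphi_n(\xi)=1-\chi(2^{1-n}\xi).$$

For $l\in\{0,\dots,n\}^s$ let $\varphi_l(\xi)=\prod\varphi_{l_i}(\xi_i)$ and $|l|=\sum l_i$. The $\varphi_l$ are nonnegative, sum to 1, and are Fourier transforms of real symmetric measures of total variation at most $C$. On the support of $\varphi_l$,

$$|\xi_i|\ge2^{l_i-1}\ \text{ if }l_i>0,\qquad|\xi_i|\le2^{l_i+1}\ \text{ if }l_i<n.\tag{11}$$

Define

$$\omega_l=\min\{1,4^{T(|l|-n)}\},\qquad V_l=\omega_l\int\varphi_l|\hat g|^2,\qquad V=\sum_lV_l .$$

We claim that

$$c\sigma\le(V/N)^{1/2}\le C\min\{e_N,\ N^{-1/2}\Omega_N(f)\}.\tag{12}$$

If the support of $\varphi_l$ meets the region in (10), then either some $l_i=n$ or $2^{|l|+s}\ge c_0N$. In both cases $\omega_l\ge c$, which gives the first inequality.

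Next, $\sum\omega_l\varphi_l\le\min\{1,CN^{-2T}\langle\xi\rangle^{2T}\}$. By (9), $V^{1/2}$ is a seminorm of $f$ bounded both by $C\|f\|_2$ and by $CN^{-T}\|f\|_{\mathbf T,2}$. Hence $V^{1/2}\le C\Omega_N(f)$.

For the remaining bound, associate with $l$ a multi-index $l'$ with $|l'|=n$, taking $l'\le l$ if $|l|\ge n$ and $l'\ge l$ otherwise. The vector $h=(2^{-l_i'})$ is admissible in (3). Since $\alpha_\nu\le\mathbf T$,

$$\omega_l^{1/2}\,2^{-\alpha_\nu\cdot l}\le h^{\alpha_\nu}\qquad\text{for every }\nu.\tag{13}$$

Let $\beta(\nu,l)$ be $\alpha_\nu$ with its $i$th component replaced by 0 wherever $l_i=0$. Thus $\beta(\nu,l)\cdot l=\alpha_\nu\cdot l$. By (3), some $\nu$ has $B_\nu h^{\alpha_\nu}\le N^{1/2}e_N$. With this $\nu$ and $\beta=\beta(\nu,l)$, (11) and (13) give

$$V_l\le CNe_N^2B_\nu^{-2}\int\varphi_l|\widehat{\partial^\beta g}|^2 .$$

Only boundedly many pairs $(\nu,\beta)$ occur. Summing over $l$ and using (9), we get $V\le CNe_N^2$. This proves (12).

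*Step* 4. *Estimation of the majorant.* By (13) and the definition of $b_N$, we can choose for each $l$ an index $\nu=\nu(l)$ with

$$\omega_l^{1/2}\,2^{-\alpha_\nu\cdot l}B_\nu N^{-1+1/p_\nu}\le b_N .\tag{14}$$

Put $q=\lceil n/(20Ts)\rceil$. Sort the indices $l$ into groups according to $\nu=\nu(l)$, $\beta=\beta(\nu,l)$, and the vector $a$ with $a_i=q\lfloor l_i/q\rfloor$. The number of groups is bounded independently of $N$; this is why no logarithm will be lost.

Fix a group $L$. Its members satisfy $a_i\le l_i\le a_i'$, where $a_i'=\min\{a_i+q,n\}$. Write $\Delta_{i,\tau}$ for the forward difference with step $\tau$ in the $i$th variable. Let $u=(u_1,\dots,u_{2s})$ be uniform on $[0,1]^{2s}$, and set

$$w(x,u)=\prod_{i=1}^s\big(2^{a_i'}\Delta_{i,\,u_i2^{-a_i'}}\big)^{\beta_i}\prod_{i:\,a_i>0}\big(\Delta_{i,\,u_{s+i}2^{-a_i}}\big)^Tg(x).$$

A value of $w$ costs at most $C$ values of $f$, and $w$ vanishes for $x$ outside $[-2T,1]^s$. The first product turns $g$ into an average of translates of $\partial^\beta g$, multiplied by a factor at most 1. The second has norm at most $2^{Ts}$ on every $L_p$. So (9) gives

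$$\|w\|_{p_\nu}\le CB_\nu.\tag{15}$$

For fixed $k$ we have $\int_0^1|e^{2\pi iuy}-1|^{2k}du\asymp\min\{1,|y|\}^{2k}$. The mean over $u$ of $|\hat w(\xi,u)|^2$ is therefore $\mu(\xi)|\hat g(\xi)|^2$, where

$$\mu(\xi)\asymp\prod_{i=1}^s\min\{|\xi_i|,2^{a_i'}\}^{2\beta_i}\prod_{i:\,a_i>0}\min\{1,2^{-a_i}|\xi_i|\}^{2T}.\tag{16}$$

If $l\in L$, then (11) shows that $\mu\asymp4^{\beta\cdot l}$ on the support of $\varphi_l$. (Note that $l_i=n$ implies $a_i'=n$.) Define $\kappa$ and $Q_L$ by

$$\hat\kappa=\sum_{l\in L}\omega_l4^{-\beta\cdot l}\varphi_l,\qquad Q_L=(w,\kappa*w).$$

It follows that

$$Q_L=\int\hat\kappa\,\mu\,|\hat g|^2\asymp\sum_{l\in L}V_l.\tag{17}$$

We apply Lemma 1 with $\Lambda=\max_{l\in L}\omega_l4^{-\beta\cdot l}$. By (14) and (15), the first term of (8) is at most $CN^{1/2}b_NQ_L^{1/2}$.

For the second term, let $j$ be any index, whether in $L$ or not. On the support of $\varphi_j$, (11) and (16) give

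$$\omega_a\,\mu\le C\,4^{\beta\cdot a'}\omega_a\,4^{-T\sum_i(a_i-j_i)_+}\le C\,4^{\beta\cdot a'}\omega_j .$$

Hence $\omega_a\|w\|_2^2\le C4^{\beta\cdot a'}V$. The group has at most $q^s$ members, each with $l\ge a$ and $\omega_l\le4^{Tsq}\omega_a$. So $\|\kappa\|\le Cq^s4^{Tsq}\omega_a4^{-\beta\cdot a}$. Since $\beta\cdot(a'-a)\le Tsq$, we obtain

$$\|\kappa\|\,\|w\|_2^2\le Cq^s4^{2Tsq}V\le C2^{5Tsq}V\le CN^{1/4}V.$$

Now let $W=\sum_LQ_L$ and $W^*=\sum_LQ_L^*$. By (17), $W\asymp V$. The calculation of $W^*$ takes at most $CN$ values of $f$, and we have shown that

$$\mathbf E|W^*-W|\le C\big(N^{1/2}b_NW^{1/2}+N^{-1/4}W\big).\tag{18}$$

*Step* 5. *The error bound.* Put $S_N=(W/N)^{1/2}$ and $D_N=(\max\{W^*,0\}/N)^{1/2}$. If $W=0$, then $D_N=0$ almost surely. Otherwise $|D_N-S_N|\le|W^*-W|/(NS_N)$. Thus (18) yields

$$\mathbf E|D_N-S_N|\le C(b_N+N^{-1/4}S_N),\qquad\mathbf ED_N^2\le C(b_N^2+S_N^2).\tag{19}$$

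For large $N$, Markov's inequality shows that $S_N\le2D_N+Cb_N$ with probability at least $1-\delta/2$. By (12) and Chebyshev's inequality, $|J-I(f)|\le CS_N$ with probability at least $1-\delta/2$. So

$$R=C_1(D_N+b_N)$$

is guaranteed for a suitable constant $C_1$. Finally, (7) follows from (19) and (12).

**3. Lower Bounds.** Let $h$ be admissible in (3). Divide the $i$th edge of $G$ into $\lceil10/h_i\rceil$ equal parts. This gives between $10N$ and $11^sN$ open boxes. Fix a smooth nonnegative function, not identically zero, with support in the interior of $G$, and let $\psi_j$ be its rescaled copy in the $j$th box. Then

$$I(\psi_j)\asymp N^{-1},\qquad\|\psi_j\|_{\alpha,p}\le Ch^{-\alpha}N^{-1/p},\qquad\Big\|\sum_j\pm\psi_j\Big\|_{\alpha,p}\le Ch^{-\alpha}\tag{20}$$

for $\alpha\le\mathbf T$.

We now allow the number of evaluations to be random. Say that a method *reaches $\varepsilon$ in $N$ steps* on $f$ if, with probability greater than $1/2$, it stops after at most $N$ evaluations with $R\le\varepsilon$.

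LEMMA 2. *Consider any guaranteed method.*

(i) *If $2f\in F$, it does not reach $cb_N$ in $N$ steps on $f$.*

(ii) *If $0<a\le N^{1/2}e_N$, there is a smooth $g\in F$, with $\|g\|_{(t)}\le aN^t$ for $0\le t\le T$, on which it does not reach $caN^{-1/2}$ in $N$ steps.*

*Proof.* (i) Take the $h$ which gives $b_N$. When the method is applied to $f$, some box, say the $j$th, receives one of the first $N$ points with probability at most $1/10$. By (20), $f_1=f+c'Nb_N\psi_j$ lies in $F$ for small $c'$, and $I(f_1)-I(f)>2cb_N$ for small $c$.

Run the method on $f$ and $f_1$ with the same random numbers. If the run on $f$ stops within $N$ steps and misses the box, the outputs agree. If moreover $R\le cb_N$, one of the two error bounds is false. The probability of stopping on $f$ within $N$ steps with $R\le cb_N$ is thus at most $2\delta+1/10<1/2$.

(ii) Take the $h$ which gives $e_N$, and let $g=c'a\sum\pm\psi_j$, with independent fair signs. For small $c'$, (20) gives $g\in F$. It also gives the required bound for the extension by zero when $t=0$ and $t=T$, and Hölder's inequality gives it for intermediate $t$.

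Condition on the random numbers of the method and on the signs of the boxes visited. If the method has stopped within $N$ steps, there remain $M\ge9N$ independent fair signs. Their sum takes values spaced 2 apart, each with probability at most $M^{-1/2}$. It therefore falls in a given interval of length $2\sqrt N/5$ with probability at most

$$\frac{1+\sqrt N/5}{3\sqrt N}\le\frac25 .$$

Each sign enters $I(g)$ with the same coefficient, of order $a/N$. For small $c$, the probability of stopping within $N$ steps with $R\le caN^{-1/2}$ is thus at most $2/5+\delta\le1/2$, on the average over the signs. Some choice of signs gives the required $g$.

*Proof of Theorem* 1(b), (c). Part (b) follows from (i). For the lower bound in (c), use (i) with $f=0$ and (ii) with $a=\min\{N^{1/2}e_N,AN^{-t}\}$. The upper bound follows from (6) and (7).

There is also a form of optimality for individual integrands. Given $f$ with $2f\in F$, apply (ii) with $a=c\min\{N^{1/2}e_N,\Omega_N(f)\}$. If $c$ is small, the resulting $g$ satisfies

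$$\Omega_M(g)\le Ca\min\{1,(N/M)^T\}\le\Omega_M(f)\qquad\text{for all }M .$$

So any guaranteed method with $N$ evaluations has $\mathbf ER$ at least a constant times the right side of (7), either on $f$ itself or on a member of $F$ which is at no scale rougher than $f$.

**4. Related Methods.** On the isotropic scale the construction of Section 2 can be replaced by (1). Let $W^m_p$ and $H^t$ denote the usual Sobolev spaces on $G$.

Consider a stochastic quadrature formula on $G$ in the sense of [2]: it is unbiased, and exact for polynomials of degree less than $k$. We assume that it has a fixed number of nodes, bounded weights, and bounded node densities. One uniform point is such a formula with $k=1$, and Haber's reflected pair is one with $k=2$.

For general $k$ one may proceed as in [7]. Interpolate $f$ by a tensor-product polynomial $P$ on the grid $(j+y)/k$, $j\in\{0,\dots,k-1\}^s$, and take $I(P)+f(x)-P(x)$. Here $x$ and $y$ are independent and uniform in $G$.

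Apply the formula twice in each of $N=K^s$ subcubes, all applications being independent, and define $J'$ and $D$ by (1). Write $\Phi$ for the standard normal distribution function.

THEOREM 2. *Let $m$ be an integer with $0\le m\le k$, and let $2\le p\le\infty$, $z>0$, $0<\eta<1$. There is a constant $C$, independent of $f$ and $N$, such that for $f\in W_p^m$*

$$\mathbf P\Big(|J'-I(f)|>zD+C\|f\|_{W^m_p}N^{-1-m/s+1/p}\Big)\le2\Phi(-z)+\eta.\tag{21}$$

*Moreover $\mathbf ED\le CN^{-1/2-t/s}\|f\|_{H^t}$ for $0\le t\le k$.*

*Proof.* The error of the basic formula has $L_p$ norm, as a random variable, at most $C\|f-P\|_p$ for every polynomial $P$ of degree less than $k$. By the Bramble–Hilbert lemma this can be bounded by the $L_p$ norms of the derivatives of order $m$. Let $X_i,X_i'$ be the errors of $Y_i,Y_i'$. Rescaling to the subcubes gives

$$\Big(\sum_i\mathbf E|X_i|^p\Big)^{1/p}\le b:=C\|f\|_{W_p^m}N^{-1-m/s+1/p},\tag{22}$$

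with the usual reading for $p=\infty$.

Let $\sigma^2$ be the variance of $J'$; it equals $\mathbf ED^2$. Use (22) with $p=2$ and $m=0,k$, splitting the Fourier transform of an extension of $f$ at $|\xi|=K$. This gives $\sigma\le CN^{-1/2-t/s}\|f\|_{H^t}$, and hence the last assertion.

The variables $U_i=(X_i+X_i')/2$ and $Z_i=(X_i-X_i')/2$ also satisfy (22). Since $p\ge2$,

$$\sum_i\mathbf E[U_i^2;\,|U_i|>b]\le b^2,\qquad\sum_i\mathbf E[Z_i^2;\,|Z_i|>b]\le b^2.\tag{23}$$

Split $D^2=\sum Z_i^2$ according as $|Z_i|\le b$ or not. The first part has variance at most $b^2\sigma^2$, so $\mathbf E|D^2-\sigma^2|\le b\sigma+2b^2$. If $\sigma\ge b$, division by $\sigma$ gives $\mathbf E|D-\sigma|\le3b$. If $\sigma<b$, the same bound follows from $\mathbf ED\le\sigma$. Therefore

$$\mathbf P(\sigma>D+6b/\eta)\le\eta/2.\tag{24}$$

We use the Berry–Esseen theorem in the following form [20]. If independent centered variables $\zeta_i$ have total variance 1, the distribution function of their sum differs from $\Phi$ by at most $4.1\sum\mathbf E\min\{\zeta_i^2,|\zeta_i|^3\}$.

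For $\zeta_i=U_i/\sigma$, (23) bounds the last sum by $b^2/\sigma^2+b/\sigma$. If $b\le\eta\sigma/40$, it follows that

$$\mathbf P(|J'-I(f)|>z\sigma)\le2\Phi(-z)+\eta/2 .$$

Otherwise $\sigma<40b/\eta$, and Markov's inequality gives $\mathbf P(|J'-I(f)|>80b/\eta^2)\le\eta/2$. In either case (24) completes the proof of (21).

Since $2\Phi(-2)<0.046$, the quantity

$$2D+CBN^{-1-m/s+1/p}\tag{25}$$

is a rigorous 95% bound, for every $N=K^s$, whenever $\|f\|_{W^m_p}\le B$. If also $\|f\|_{H^t}\le A$ with $0\le t\le k$, its expectation is at most a constant times

$$BN^{-1-m/s+1/p}+\min\{BN^{-1/2-m/s},\ AN^{-1/2-t/s}\}.$$

No guaranteed method has a smaller order. Indeed, for the list $|\alpha_\nu|=m$ the boxes of Section 3 may be taken to be cubes, and the function of Lemma 2(ii) then has $\|g\|_{H^t}\le CaN^{t/s}$.

**5. Automatic Integration.** In this section all $p_\nu=p$ and all $B_\nu=B$, and $r,\gamma$ are as in (5). In practice one often prescribes a tolerance $\varepsilon$ and raises $N$ until it is met. By a *routine* we mean a guaranteed method which stops with probability 1 and always reports $R=\varepsilon$.

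THEOREM 3. *Let $0<t\le T$, $A>0$ and $0<\varepsilon\le cB$. The least expected number of evaluations with which a routine can treat every $f\in F$ with $\|f\|_{(t)}\le A$ has the order*

$$(B/\varepsilon)^{1/\gamma}+\min\big\{(B/\varepsilon)^{1/(r+1/2)},\ (A/\varepsilon)^{1/(t+1/2)}\big\}.\tag{26}$$

*The constants may also depend on $t$. A single routine, independent of $A$ and $t$, attains this order.*

*Proof.* A routine which does not reach $\varepsilon$ in $N$ steps has expected cost at least $N/2$. The lower bound thus follows from Lemma 2, used as in Theorem 1(c).

For the upper bound, choose $\varepsilon'=c\varepsilon$ so that $S_N\le2\varepsilon'$ implies $\sigma^2\le\delta\varepsilon^2/2$. Let $N_0$ be the least power of 2 exceeding $C_2(B/\varepsilon)^{1/\gamma}$, and put $N_j=2^jN_0$. Calculate $D_{N_0},D_{N_1},\dots$ in turn. Stop as soon as $D_{N_j}\le\varepsilon'$, or as soon as the bound $S_{N_j}\le Ce_{N_j}$ from (12) ensures $S_{N_j}\le2\varepsilon'$. Then calculate $J$ with $N=N_j$ and fresh random numbers.

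If $S_{N_j}>2\varepsilon'$, stopping at stage $j$ requires $|D_{N_j}-S_{N_j}|\ge S_{N_j}/2$. By (19) this has probability at most $C(b_{N_j}/\varepsilon+N_j^{-1/4})$. These bounds decrease geometrically, and their sum is at most $\delta/2$ if $C_2$ is large. Chebyshev's inequality now shows that the routine is guaranteed.

The second stopping condition limits the cost to $C(B/\varepsilon)^{1/(r+1/2)}$. This settles the case $\gamma=1/2$. Otherwise put

$$\tau=\min\{\gamma,\ t+\tfrac12\}>\tfrac12,\qquad N'=\max\{N_0,\ (A/\varepsilon)^{1/(t+1/2)}\}.$$

By (6), (12) and (19), a stage with $N_j\ge N'$ is passed with probability at most $\mathbf ED_{N_j}^2/\varepsilon'^2\le C(N'/N_j)^{2\tau}$. The next stage costs $CN_j$, and $2\tau>1$. So the expected cost is also at most $CN'$, and (26) follows.

If no numerical value of $B$ is known, one may ask only that the bound be valid for each fixed integrand once $N$ is large. Let $X$ be the space of functions with $\|f\|=\max_\nu\|f\|_{\alpha_\nu,p}<\infty$. Use the method of Theorem 1, with $T\ge\gamma$, and let $B=B_N$ tend to infinity as slowly as desired. The bound is then eventually valid for every $f\in X$, and its expectation is $O(B_NN^{-\gamma})$ for smooth $f$. This weaker requirement allows no better exponent.

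THEOREM 4. *For each $N$ let $(J_N,R_N)$ be the output of a method using at most $N$ evaluations. Suppose that $N^\gamma R_N\to0$ in probability for every $f\in C^\infty(G)$. Then there is an $f\in X$, a limit in norm of smooth functions, for which*

$$\liminf_{N\to\infty}\mathbf P(|J_N-I(f)|\le R_N)=0 .$$

*Proof.* We construct smooth functions $f_1=0,f_2,\dots$ and integers $N_j$. By "run $j$" we mean the method with $N=N_j$ applied to $f_j$.

Suppose $f_j$ is given. Use (20) with $4^jN$ in place of $N$. There are at least $10\cdot4^jN$ boxes, each carrying a nonnegative smooth bump of norm at most $2^{-j}$ and integral $c_jN^{-\gamma}$. Here $c_j>0$ does not depend on $N$. Choose $N_j$ so large that, with $d_j=c_jN_j^{-\gamma}$,

$$\mathbf P\big(R_{N_j}(f_j)>2^{-j}d_j\big)\le2^{-j}.$$

For $j>1$ require also that $N_j\ge2N_{j-1}$ and $d_j\le2^{-j}d_{j-1}$.

Runs $1,\dots,j$ use at most $2N_j$ points altogether. Hence there is a box $G_j$ which each of them visits with probability at most $4^{-j}$. By averaging over $\lambda\in[0,1]$, we can choose $\lambda$ with

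$$\mathbf P\big(|J_{N_j}(f_j)-I(f_j)-\lambda d_j|\le2^{1-j}d_j\big)\le2^{2-j}.$$

Let $f_{j+1}$ be $f_j$ plus $\lambda$ times the bump in $G_j$.

The $f_j$ increase and converge in $X$. Let $f$ be their pointwise limit, redefined as 0 on the null set where it is infinite. Then $|I(f)-I(f_{j+1})|\le\sum_{i>j}d_i\le2^{-j}d_j$.

Run $j$ avoids all $G_i$ with $i\ge j$, except with probability at most $\sum_{i\ge j}4^{-i}$. When it does so, it coincides with the run on $f$. Thus, outside an event of probability $O(2^{-j})$,

$$R_{N_j}(f)\le2^{-j}d_j<|J_{N_j}(f)-I(f)|,$$

which proves the theorem.

**6. Examples.** Table I lists some cases of (5), with $B=1$. Each condition includes the lower derivatives, as in (2).TABLE I

| Prior knowledge | Worst-case error $e_N$ | Least guaranteed bound $b_N$ |
|---|---|---|
| $f$ in $L_2$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $f$ bounded | $N^{-1/2}$ | $N^{-1}$ |
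| Derivatives of order $m$ in $L_2$ | $N^{-1/2-m/s}$ | $N^{-1/2-m/s}$ |
| Derivatives of order $m$ bounded | $N^{-1/2-m/s}$ | $N^{-1-m/s}$ |
| $\partial_i^{m_i}f$ bounded, $1/r=\sum1/m_i$ | $N^{-1/2-r}$ | $N^{-1-r}$ |
| $\partial_1^m\cdots\partial_s^mf$ bounded | $N^{-1/2-m}$ | $N^{-1-m}$ |

The first line has a consequence for every fast method. The usual error bound of simple Monte-Carlo is asymptotically valid for all of $L_2$. By Theorem 4, no method whose bounds are $o(N^{-1/2})$ on smooth integrands can share this property.

Haber's rate $N^{-1/2-2/s}$ is no faster than $N^{-1}$ exactly when $s\ge4$. In those dimensions, (25) with $m=0$ and $p=\infty$ shows that a bound on $|f|$ alone makes his error estimate rigorous without changing its order. His three test integrals are four-dimensional. The guaranteed bound is $O(N^{-1})$ in expectation for the two smooth ones. By formula (20) of [1], it is $O(N^{-5/8})$ for the discontinuous one.

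For $s\le3$, Theorem 4 gives a continuous integrand for which the probability that $2D$ bounds the error tends to 0 along a subsequence. The same is true of any other error estimate of that order. For $s=2$ or $3$, a bound on $f$ and its first derivatives restores the guarantee at the full rate.

**7. Comment.** Theorem 1 can also be used to check an approximation obtained by other means. If $\phi\in F$ is known, apply the method for the class $2F$ to $f-\phi$ and add $I(\phi)$. The resulting bound is guaranteed however poor $\phi$ may be, and its expectation is at most $C(b_N+N^{-1/2}\|f-\phi\|_2)$. Taking $\phi=f$ shows that the lower bound in Theorem 1(b) is sharp at each individual integrand.

We have counted only evaluations of $f$, and have taken them to be exact. The constants grow with $s$ and $T$, and we have not sought their best dependence on $\delta$ or treated exponents $p<2$. The method of Section 2 has not been tested numerically. Where isotropic smoothness is the appropriate assumption, (25) is much simpler to use.
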